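# Update, Rebuild and Interpret: The Fourier Basis of a Dynamic Graph in Subquadratic Time per Event

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral tools for graph learning rest on the eigendecomposition of the Laplacian. On a dynamic graph with $N$ nodes, one new edge can alter all $N^2$ entries of the eigenvector matrix, and known methods that keep the whole decomposition accurate spend at least quadratic time per event. We give a deterministic data structure that breaks this barrier on every graph. In worst-case time $\tilde O(N^{1.615})$ per operation, it processes edge and attribute changes and reports all eigenvalues, the full Laplacian eigenmap of any node, or the Fourier transform of any stored signal. In time $\tilde O(N^{1.762})$ per operation, it also reports any eigenvector, or the projection of any stored signal onto any frequency band. The bounds count bit operations, are polylogarithmic in the inverse accuracy, and need no eigengap. On planar graphs, updates and transforms of arbitrary signals take $\tilde O(N^{3/2})$ time.

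## 1 Introduction

### 1.1 Background and Challenges

The EasyDGL pipeline of Chen et al. [1] explains a dynamic graph model by deleting or exchanging frequency bands of its predictions. The cost of the Laplacian eigendecomposition constrains that work twice. Laplacian positional encodings are set aside because they would have to be recomputed as the graph evolves. The spectral analysis uses a low-rank Nyström decomposition from $s$ sampled columns, whose error bound contains a term of order $N/\sqrt s$, although the Laplacian has norm at most 2.

Both uses call for an accurate Fourier basis of the *current* graph. Classical rank-one updating provides one in $\tilde O(N^2)$ time per event [2], [3]. Going below this cost raises three questions.

■ *Q1: how can the basis follow an event without being rewritten?* A rank-one change multiplies the eigenvector matrix by a Cauchy-like matrix, which can be stored implicitly. For the normalized Laplacian, however, one edge can change two dense rows.

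■ *Q2: how can accumulated changes be written back cheaply?* An implicit product grows with every event and must eventually be multiplied out. Its structure is visible only when eigenvalues are separated, whereas graphs often have eigenvalues of high multiplicity.

■ *Q3: how can one return from frequencies to nodes?* Reading an eigenvector or a filtered signal from an implicit product appears to require a dense matrix-vector multiplication, which already costs $N^2$.

### 1.2 Approach Overview and Contributions

Let $\omega$ be an admissible exponent for matrix multiplication. Our main result is Theorem 1, which combines the first three contributions below.

**1) Lazy updating (Sec. 3).** We store the basis as an explicit snapshot times a chain of $O(k)$ structured factors. An event then costs $\tilde O(kN)$.

**2) Gap-free rebuilding (Sec. 4).** We separate the snapshot's eigenvalues slightly and process later events at a much finer precision. This forces a low-rank structure on the whole chain and gives time $\tilde O(N^{1+1/(4-\omega)})$ per event.

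**3) Eigenvectors and bands (Sec. 5).** At each snapshot we tabulate heat kernels cut off at a few frequencies. Whatever events follow, $\tilde O(k)$ stored vectors suffice to assemble any requested eigenvector or band projection. This gives time $\tilde O(N^{1+2/(5-\omega)})$.

**4) Planar graphs and limits (Sec. 6).** Planar graphs admit $\tilde O(N^{3/2})$ time without fast matrix multiplication. For general symmetric matrices, an exponent below $3/2$ would refute a conjecture of [6].

Both exponents are below 2 for every $\omega<3$, so Strassen's algorithm suffices. With $\omega=2.372$ [10] they are below $1.615$ and $1.762$. The recently announced bound $9/4$ [11] would bring them arbitrarily close to $11/7$ and $19/11$.

## 2 Background and Problem Statement

### 2.1 Preliminaries

#### 2.1.1 Cost and Precision

Let $T$ bound the number of events, let $W\ge1$ bound the input numbers, and let $\varepsilon\in(0,1)$ be the accuracy. Put
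$$\Gamma=NTW/\varepsilon,\qquad b=\lceil\log_2\Gamma\rceil .$$
Inputs and stored numbers are fixed-point numbers with $O(b)$ bits. Time is counted in bit operations on a random-access machine, and $\tilde O$ hides factors $b^{O(1)}$. Norms are Euclidean or spectral.

We fix a constant $\omega<3$ strictly above the exponent of matrix multiplication. Then $n\times n$ fixed-point matrices can be multiplied exactly in time $\tilde O(n^\omega)$. By cutting into squares, a product of shape $N\times k\times k$ costs $\tilde O(Nk^{\omega-1})$, and one of shape $N\times k\times N$ costs $\tilde O(N^2k^{\omega-2})$.

We use two error scales,
$$\gamma=2^{-c_0b},\qquad \eta=\gamma^2,$$
where $c_0$ is a large absolute constant. The symbol $O^*(x)$ denotes a quantity of norm at most $\Gamma^c x$, where $c$ is an absolute constant **independent of $c_0$**. A quantity is *moderate* if it is $O^*(1)$. *Working accuracy* means absolute error $\gamma^{c}$ for as large a fixed $c$ as we need. It requires only $O(b)$ bits.

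#### 2.1.2 Two Classical Tools

The following lemmas are versions of known results [12], [2], [3]. Appendix B proves them in our cost model.

**Lemma 1 (Exponential Sums).** For $\delta=\Gamma^{-O(1)}$, there are $O(b^2)$ pairs of positive numbers $w_\ell,t_\ell\le\Gamma^{O(1)}$, computable to working accuracy in time $b^{O(1)}$, such that
$$\Big|\frac1x-\sum_\ell w_\ell e^{-t_\ell x}\Big|\le\delta\qquad\text{for all }x\ge\delta .$$

**Lemma 2 (Rank-one Step).** Let a sorted diagonal matrix $\Lambda$, a scalar $\sigma$ and a vector $z\in\mathbb R^N$ be moderate. In time $\tilde O(N)$ one can compute a sorted diagonal matrix $\Lambda'$ and a description of an exactly orthogonal matrix $Q$ with
$$Q\Lambda'Q^\top=\Lambda+\sigma zz^\top+O^*(\eta).$$
Both $Q$ and $Q^\top$ can be applied to a vector of norm $\Gamma^{O(1)}$, to working accuracy, in time $\tilde O(N)$.

### 2.2 Problem Formulation and Notations

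**Definition 1 (Dynamic Graph).** A dynamic graph is an undirected graph on $N$ nodes with edge weights in $\{0\}\cup[1,W]$, together with an attribute matrix $H\in[-W,W]^{N\times N}$. The columns of $H$ are the *stored signals*, such as features or predictions. An *event* either sets the weight of one edge or replaces one row of $H$.

Let $K$ be the combinatorial Laplacian, and let $D$ be diagonal with $D_{uu}=\max\{1,\deg u\}$. The normalized Laplacian is $L=D^{-1/2}KD^{-1/2}$.

**Definition 2 (Dynamic Fourier Basis).** A data structure *maintains the Fourier basis to accuracy $\varepsilon$* if, after each event, there are an orthogonal matrix $U=[u_1,\dots,u_N]$ and a sorted diagonal matrix $\Lambda$ such that
$$\|L-U\Lambda U^\top\|\le\varepsilon$$
and every supported query is answered within $\varepsilon$ for this same pair $(U,\Lambda)$. The queries are:

| Query | Answer, a vector of length $N$ |
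|---|---|
| Spectrum | the diagonal of $\Lambda$ |
| Eigenmap$(v)$ | $U^\top e_v$ |
| Transform$(s)$ | $U^\top He_s$ |
| Mode$(j)$ | $u_j$ |
| Band$(s,i,j)$ | $\sum_{l=i}^j u_lu_l^\top He_s$ |

This is the usual backward-error guarantee. By Weyl's inequality, $\Lambda$ is within $\varepsilon$ of the true spectrum. For stored predictions, the intra-perturbation of [1] takes one Band query and the inter-perturbation takes two.

### 2.3 Related Works

**Updating a decomposition.** A fresh diagonalization takes nearly matrix multiplication time [7]. Bunch, Nielsen and Sorensen [2] update a decomposition through the secular equation. Gu and Eisenstat [3] stabilized this approach and accelerated it with the fast multipole method, which gives $\tilde O(N^2)$ time per rank-one change. Products of Cauchy-like factors also represent the eigenvectors of structured static matrices [8], and one such factor gives fast transforms for modified path graphs [9]. Subspace tracking [16], [17] approximates a few extreme eigenpairs of an evolving graph.

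**Dynamic algebraic algorithms.** Frandsen and Sankowski [4] maintain the characteristic polynomial and eigenvalues under rank-one updates in nearly quadratic time in the generic case. Sankowski [5] and van den Brand, Nanongkai and Saranurak [6] maintain inverses and determinants under entry updates in subquadratic time. The latter also approximate the largest eigenvalue. We know of no earlier subquadratic bound at inverse-polynomial accuracy for the full decomposition, or even for the full spectrum.

We take the schedule of lazy updates and periodic rebuilding from [5], and the use of exponential sums for Cauchy kernels from [13]. Fast products with matrices of large displacement rank are known in exact arithmetic [14]. The additions here are the two-scale argument of Sec. 4 and the query method of Sec. 5.

## 3 Updating: A Chain of Structured Factors

### 3.1 From Events to Elementary Updates

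An edge event may change many entries of $L$, but it changes few entries of $K$ and $D$. We therefore work with the pair $(K,D)$ and with $Y=D^{1/2}H$, rounded to working accuracy. Every event is a sequence of $O(1)$ *elementary updates* of two kinds:

- add $\sigma aa^\top$ to $K$ or to $D$, where $a=e_u$ or $a=e_u\pm e_v$;
- replace one row of $Y$.

Throughout, $K,D,Y$ are moderate and $D\succeq I$. Sections 3–5 use no other property of the graph.

### 3.2 The Stored State

Fix $k\le N/3$. After every $k$ elementary updates we take a *snapshot*. Write $K_0,D_0,Y_0$ for the data at that time. The snapshot stores:

- an explicit invertible matrix $X_0$;
- a matrix $\Lambda_0=\operatorname{diag}(\lambda_i)$ with $\lambda_{i+1}-\lambda_i\ge\gamma$;
- an explicit approximation $P$ of $X_0^\top Y_0$.

The current state consists of a sorted matrix $\Lambda=\operatorname{diag}(\mu_j)$ and the implicit matrix
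$$X=X_0C .$$
Here $C$ is a product of at most $3k$ exactly defined factors, each of which can be applied, along with its transpose, in time $\tilde O(N)$. At a snapshot, $C=I$ and $\Lambda=\Lambda_0$.

The state exactly diagonalizes the pair
$$\tilde K=X^{-\top}\Lambda X^{-1},\qquad \tilde D=X^{-\top}X^{-1}.\tag{1}$$
We call $\tilde K-K$, $\tilde D-D$ and $X_0^{-\top}P-Y_0$ the *drifts*. In Secs. 3–5 we assume that all drifts so far have had norm at most $1/2$. Appendix A verifies this by induction.

Under this assumption, $X$, $X^{-1}$, $\Lambda$ and $P$ are moderate. Every run of consecutive factors in $C$ has the form $X_1^{-1}X_2$ for two intermediate values of $X$, so it is moderate too. Thus an error made while applying one factor is amplified only moderately by all the remaining factors together. It follows that $C$ and $C^\top$ can be applied to working accuracy in time $\tilde O(kN)$.

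**Proposition 1.** An elementary update can be processed in time $\tilde O(kN)$. It appends at most three factors to $C$ and changes the drifts by $O^*(\eta)$.

*Proof.* A change of $Y$ is simply recorded. Otherwise, compute a vector $z$ within $\eta$ of $X^\top a=C^\top(X_0^\top a)$. This reads at most two rows of $X_0$. We have $X^{-\top}z=a+O^*(\eta)$.

For an update of $K$, apply Lemma 2 to $\Lambda+\sigma zz^\top$ and replace $(X,\Lambda)$ by $(XQ,\Lambda')$. By (1), $\tilde D$ is unchanged and $\tilde K$ increases by $\sigma aa^\top+O^*(\eta)$.

For an update of $D$, note that
$$I+\sigma zz^\top=X^\top(\tilde D+\sigma aa^\top)X+O^*(\eta),\qquad \tilde D+\sigma aa^\top\succeq\tfrac12I .$$
So the matrix on the left is positive definite with a moderate inverse. Put $\tau=\sqrt{1+\sigma\|z\|^2}$ and $\alpha=-\sigma/(\tau+\tau^2)$. Then
$$F=(I+\sigma zz^\top)^{-1/2}=I+\alpha zz^\top .$$
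With $y=\alpha\Lambda z+\frac12\alpha^2(z^\top\Lambda z)z$, we have
$$F\Lambda F=\Lambda+\tfrac12(z+y)(z+y)^\top-\tfrac12(z-y)(z-y)^\top .$$
Two applications of Lemma 2 give $Q=Q_1Q_2$ and $\Lambda'$ with $Q\Lambda'Q^\top=F\Lambda F+O^*(\eta)$. Replace $(X,\Lambda)$ by $(XFQ,\Lambda')$. By (1), $\tilde K$ changes by $O^*(\eta)$ and $\tilde D$ increases by $\sigma aa^\top+O^*(\eta)$. The intermediate matrices $XF$ and $XFQ_1$ have the same singular values as $XFQ$. ∎

In the same time we can compute $X^\top e_v$ and
$$C^\top\big(Pe_s+X_0^\top(Y-Y_0)e_s\big)=X^\top Ye_s+X^\top(X_0^{-\top}P-Y_0)e_s,\tag{2}$$
because $(Y-Y_0)e_s$ has at most $k$ nonzero entries. These two vectors will answer Eigenmap and Transform.

## 4 Rebuilding: Multiplying Out the Chain without an Eigengap

### 4.1 Structure of the Chain

Let the columns of $E$ be the coordinate vectors of the at most $2k$ nodes touched since the snapshot. Write
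$$K-K_0=E\Delta_KE^\top,\qquad D-D_0=E\Delta_DE^\top,$$
and define
$$Z=X_0^\top E,\qquad G=\Delta_DZ^\top C\Lambda-\Delta_KZ^\top C .$$
Both $Z$ and $G$ are moderate. The formula for $G$ lets us apply it to a vector in time $\tilde O(kN)$.

**Proposition 2.** If $|i-j|>k$, then $\lambda_i-\mu_j$ has the sign of $i-j$ and absolute value at least $\gamma/2$. Moreover,
$$C_{ij}=\frac{(ZG)_{ij}}{\lambda_i-\mu_j}+O^*(\gamma).\tag{3}$$

*Proof.* Equation (1) holds exactly at the snapshot. Since then, the drifts have changed by only $O^*(\eta)$. Therefore
$$\begin{aligned}X_0^\top\tilde KX_0&=\Lambda_0+Z\Delta_KZ^\top+O^*(\eta),\\ X_0^\top\tilde DX_0&=I+Z\Delta_DZ^\top+O^*(\eta).\end{aligned}\tag{4}$$
For moderate $x$, the matrix $\Lambda-xI=X^\top(\tilde K-x\tilde D)X$ is thus congruent to
$$\big[\Lambda_0-xI+O^*(\eta)\big]+Z(\Delta_K-x\Delta_D)Z^\top .$$
The last term has rank at most $k$, since each elementary update has rank at most one.

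Take $x=\lambda_i-\gamma/2$. Every diagonal entry of $\Lambda_0-xI$ has absolute value at least $\gamma/2$, which exceeds the $O^*(\eta)$ error when $c_0$ is large. So the bracket has exactly $i-1$ negative eigenvalues. By interlacing and Sylvester's law of inertia, at least $i-1-k$ of the $\mu_j$ lie below $x$. This proves the first claim for $j<i-k$. For $j>i+k$, count positive eigenvalues at $x=\lambda_i+\gamma/2$ instead.

Finally, (1) gives $\tilde KX=\tilde DX\Lambda$. Multiplying by $X_0^\top$ and substituting (4), we obtain
$$\Lambda_0C-C\Lambda=ZG+O^*(\eta).$$
Divide entry $(i,j)$ by $\lambda_i-\mu_j$ and use $\eta/\gamma=\gamma$. ∎

The total drift may be much larger than the separation $\gamma$. The proof works because only the drift *since the snapshot* enters (4).

Split $\{1,\dots,N\}$ into consecutive blocks of size $k$, with the last possibly shorter. Let $\Pi_r^+$ be the coordinate projection onto the blocks numbered at least $r$, and let $\Pi_r^-$ project onto those numbered at most $r$. Let $\beta_r^+$ be the smallest $\lambda_i$ in block $r+2$, and let $\beta_r^-$ be the largest $\lambda_i$ in block $r-2$.

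Take $w_\ell,t_\ell$ from Lemma 1 with $\delta=\gamma/2$, and define the diagonal matrices
$$S_{r\ell}^\pm=\Pi_{r\pm2}^\pm\,e^{-t_\ell|\Lambda_0-\beta_r^\pm I|},\qquad R_{r\ell}^\pm=\pm w_\ell\,\Pi_r^\mp\,e^{-t_\ell|\Lambda-\beta_r^\pm I|}.$$
Both are zero if block $r\pm2$ does not exist.

If $i$ is in the support of $\Pi_{r\pm2}^\pm$ and $j$ is in that of $\Pi_r^\mp$, Proposition 2 places $\beta_r^\pm$ between $\lambda_i$ and $\mu_j$. Hence $|\lambda_i-\mu_j|=|\lambda_i-\beta_r^\pm|+|\mu_j-\beta_r^\pm|$. Equation (3) and Lemma 1 now give
$$\Pi_{r\pm2}^\pm\,C\,\Pi_r^\mp=\sum_\ell S_{r\ell}^\pm\,ZG\,R_{r\ell}^\pm+O^*(\gamma).\tag{5}$$

The matrices $S_{r\ell}^\pm$ depend only on the snapshot. They satisfy
$$S_{r\ell}^\pm=\theta\,S_{r\pm1,\ell}^\pm+\big(\text{a diagonal matrix supported on block }r\pm2\big),\tag{6}$$
where $\theta=e^{-t_\ell|\beta_{r\pm1}^\pm-\beta_r^\pm|}\le1$. The first term is absent at the end of the range. Since $\theta\le1$, rounding errors at most add along this recurrence.

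### 4.2 Taking a New Snapshot

**Proposition 3.** For a moderate matrix $B$ with $N$ columns and at most $N$ rows, one can compute $BC+O^*(\gamma)$ in time $\tilde O(N^2k^{\omega-2}+k^2N)$.

*Proof.* Compute $G$ explicitly by applying $C^\top$ to the columns of $Z$. This takes time $\tilde O(k^2N)$.

Write $C=C^-+C^0+C^+$, where $C^0$ is the block tridiagonal part. In column block $r$, the matrix $C^\pm$ retains the rows selected by $\Pi_{r\pm2}^\pm$. By (5), column block $r$ of $BC^\pm$ agrees, up to $O^*(\gamma)$, with column block $r$ of
$$\sum_\ell(BS_{r\ell}^\pm Z)(GR_{r\ell}^\pm).$$
By (6), each $BS_{r\ell}^\pm Z$ follows from its neighbor by one product of shape at most $N\times k\times2k$. The required column block takes one more product, of shape at most $N\times2k\times k$. There are $\tilde O(N/k)$ pairs $(r,\ell)$, so the total cost is $\tilde O(N^2k^{\omega-2})$.

It remains to find $C^0$. Let $B_*$ have $3k$ rows, namely the indicators of the residue classes modulo $3k$. Compute $B_*C$ through the chain in time $\tilde O(k^2N)$, and subtract $B_*C^+$ and $B_*C^-$. Each column of $C^0$ is supported on at most $3k$ consecutive rows, so its entries can be read from $B_*C^0$. Finally, $BC^0$ takes $O(N/k)$ products of shape at most $N\times k\times k$. ∎

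The new snapshot is
$$\begin{aligned}X_0'&=X_0C+O^*(\gamma),\\ P'&=C^\top\big(P+ZE^\top(Y-Y_0)\big)+O^*(\gamma),\\ \Lambda_0'&=\Lambda+\gamma\operatorname{diag}(1,\dots,N).\end{aligned}\tag{7}$$
It takes two applications of Proposition 3 and one product of shape at most $N\times2k\times N$.

Without the three terms involving $\gamma$, all drifts would be unchanged. For the third drift this follows from $X_0^{-\top}ZE^\top(Y-Y_0)=Y-Y_0$. Since $X$, $X^{-1}$, $\Lambda$ and $P'$ are moderate, a snapshot changes the drifts by $O^*(\gamma)$.

## 5 Interpreting: Eigenvectors and Bands from One-sided Heat Kernels

### 5.1 Tables That Precede the Events

An eigenvector has the form $X_0(Ce_j)$, and $Ce_j$ is generally dense. To avoid multiplying by $X_0$, we store at each snapshot the $N\times N$ matrices
$$X_0S_{r\ell}^\pm X_0^\top,\qquad X_0\Pi_r^-X_0^\top,\qquad X_0\Pi_r^-P\tag{8}$$
for all $r$ and $\ell$. The first family consists of heat kernels restricted to one side of a frequency. None of these matrices depends on later events.

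Each table follows from its neighbor by one product of shape $N\times k\times N$, using (6) for the first family. Together they cost $\tilde O(N^3k^{\omega-3})$ time and $\tilde O(N^3/k)$ space.

### 5.2 Answering a Query

**Proposition 4.** Given the tables (8), each of the following can be computed up to $O^*(\gamma)$ in time $\tilde O(kN)$:

1. the vector $Xe_j$;
2. the vector $Xc_{\le j}$, where $c$ is the vector (2) and $c_{\le j}$ retains its first $j$ coordinates.

*Proof.* Let $j$ lie in block $r$. Put $\Pi^0=I-\Pi_{r-2}^--\Pi_{r+2}^+$, a projection onto at most $3k$ coordinates. For any moderate vector $v$, we can compute $X_0\Pi^0Cv$ directly in time $\tilde O(kN)$.

If also $v=\Pi_r^\mp v$, then (5) and $Z=X_0^\top E$ give
$$X_0\Pi_{r\pm2}^\pm Cv=\sum_\ell\big(X_0S_{r\ell}^\pm X_0^\top\big)\,E\,\big(GR_{r\ell}^\pm v\big)+O^*(\gamma).\tag{9}$$
Each summand needs one application of $G$ and at most $2k$ columns of a table. So (9) also costs $\tilde O(kN)$.

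The vector $v=e_j$ satisfies both support conditions. Adding the three pieces proves the first claim.

For the second claim, put $c_{>j}=c-c_{\le j}$ and compute $g=Cc$. Then
$$Xc_{\le j}=X_0\Pi_{r+2}^+Cc_{\le j}+X_0\Pi^0Cc_{\le j}-X_0\Pi_{r-2}^-Cc_{>j}+X_0\Pi_{r-2}^-g .$$
The first three terms are covered above, since $c_{\le j}=\Pi_r^-c_{\le j}$ and $c_{>j}=\Pi_r^+c_{>j}$.

For the last term, (1) gives $(CC^\top)^{-1}=X_0^\top\tilde DX_0$. Combining this with (2) and (4), we get
$$(I+Z\Delta_DZ^\top)g=Pe_s+X_0^\top(Y-Y_0)e_s+O^*(\eta).$$
Thus $g=Pe_s+X_0^\top d+O^*(\eta)$, where
$$d=(Y-Y_0)e_s-E\Delta_DZ^\top g .$$
The vector $d$ has at most $2k$ nonzero entries and is computable in time $\tilde O(kN)$. Hence $X_0\Pi_{r-2}^-g$ is, up to $O^*(\eta)$, one column of the third table plus a combination of at most $2k$ columns of the second. ∎

### 5.3 Overall Guarantee

**Theorem 1 (Dynamic Fourier Basis).** After polynomial-time preprocessing, the Fourier basis of every dynamic graph can be maintained deterministically to accuracy $\varepsilon$ with either of the following guarantees.

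(a) Every event and every Spectrum, Eigenmap or Transform query takes worst-case time
$$\tilde O\big(N^{1+1/(4-\omega)}\big).$$
The space is $\tilde O(N^2)$.

(b) Every event and every query in Definition 2, including Mode and Band, takes worst-case time
$$\tilde O\big(N^{1+2/(5-\omega)}\big).$$
The space is $\tilde O(N^{3-2/(5-\omega)})$.

The same bounds hold when $L$ is replaced by any real symmetric matrix with entries in $[-W,W]$ that undergoes symmetric entry updates.

Appendix A completes the proof. Since the algorithm is deterministic, events may depend on earlier answers, as they do when a recommender's output influences the next edge.

## 6 Extensions and Discussion

### 6.1 Arbitrary Signals on Planar Graphs

Planar graphs are a common model for road networks, one of the applications in [1]. For them, the snapshot can itself be a short chain.

**Theorem 2 (Planar Graphs).** If the graph is planar at all times, its Fourier basis can be maintained to accuracy $\varepsilon$ in worst-case time $\tilde O(N^{3/2})$ per edge event. For any vector $x$ with $\|x\|\le1$, both $U^\top x$ and $Ux$ can be computed within $\varepsilon$ in the same time. Fast matrix multiplication is not needed.

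*Proof.* We diagonalize the principal submatrix of $L$ on a set of $n$ nodes recursively. The planar separator theorem [18] splits this set, in linear time, into $V_1,V_2,V_3$. Here $|V_1|,|V_2|\le2n/3$, $|V_3|=O(\sqrt n)$, and no edge joins $V_1$ to $V_2$.

Recursion diagonalizes $L_{V_1}\oplus L_{V_2}\oplus0$, and a permutation sorts its eigenvalues. The remainder is a sum of $|V_3|$ matrices of the form $e_ua^\top+ae_u^\top$, each a difference of two rank-one terms. For each term, transform its vector by the current basis and apply Lemma 2.

The time $f(n)$ to apply the resulting basis and the time $p(n)$ to construct it satisfy
$$f(n)=f(|V_1|)+f(|V_2|)+\tilde O(n^{3/2}),\qquad p(n)=p(|V_1|)+p(|V_2|)+\tilde O(\sqrt n\,f(n)).$$
Hence $f(N)=\tilde O(N^{3/2})$ and $p(N)=\tilde O(N^2)$. All factors are exactly orthogonal, so the backward errors add up to $O^*(\eta)$.

An edge event changes two rows and columns of $L$. It is handled by appending four more factors in the same way. Rebuild from scratch every $\Theta(\sqrt N)$ events, and spread the work using the two-copy schedule of Appendix A. ∎

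### 6.2 Limits

**Signals that were not stored.** Let $x,y$ be indicator vectors on opposite sides of a bipartite graph with adjacency matrix $A$. Up to a negligible error,
$$x^\top Ay=-(U^\top D^{1/2}x)^\top\Lambda\,(U^\top D^{1/2}y).$$
So transforming arbitrary new signals on all graphs in time $O(N^{2-c})$, with $c>0$ and polynomial preprocessing, would solve online vector-matrix-vector multiplication equally fast. That would refute the OMv conjecture [15]. This is why Theorem 1 concerns stored signals.

**The exponent $3/2$.** The Mv-hinted Mv problem of [6], with $t=\lceil\sqrt n\rceil$, has three phases:

1. Preprocess Boolean matrices $A_1$ of size $n\times n$ and $A_2$ of size $t\times n$ in polynomial time.
2. Receive column indices $i_1,\dots,i_t$.
3. Receive $j$, and output the Boolean product of those columns of $A_1$ with column $j$ of $A_2$.

The conjecture of [6] excludes, in particular, time $O(n^{2-c})$ for phase 2 together with $O(n^{3/2-c})$ for phase 3.

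**Proposition 5.** Under this conjecture, no structure for symmetric matrices with polynomial preprocessing supports both entry updates and Eigenmap, at accuracy $N^{-30}$, in time $O(N^{3/2-c})$ for a constant $c>0$.

*Proof.* Form a graph with four layers of sizes $n,t,n,n$. Consecutive layers are joined according to $A_2$, the indices $i_1,\dots,i_t$, and $A_1$. Let $A$ be its adjacency matrix. Maintain $\Theta+\rho A$, where $\rho\approx N^{-8}$ and $\Theta$ is diagonal, with value $a$ at node $a$ of the last layer and zero elsewhere. Phase 2 takes $t$ updates.

The top $n$ eigenvalues lie within $\rho N$ of $1,\dots,n$. Let $\lambda$ be the one near $a$, and scale its eigenvector $x$ to have value 1 at that node. Then $x=\sum_{m\ge0}(\rho JA)^me_a$. Here $J$ is diagonal, with entry zero at that node and entry $(\lambda-\Theta_{vv})^{-1}$ at every other node $v$, so $\|J\|\le2$.

At node $j$ of the first layer,
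$$x_j=\rho^3\lambda^{-3}\cdot\#\{\text{paths of length 3 from }j\text{ to }a\}+O(\rho^4N^4).$$
This is $\Omega(N^{-27})$ if output bit $a$ is 1, and $O(N^{-28})$ otherwise. Also $\|x\|=1+o(1)$. These eigenvalues have gaps of at least $1/2$, so the maintained eigenvectors are accurate to $O(N^{-30})$ up to sign. One call to Eigenmap$(j)$ therefore solves phase 3. ∎

The exponent in Theorem 1(a) tends to $3/2$ as $\omega\to2$. We do not prove a matching lower bound for part (b), whose exponent tends to $5/3$.

## 7 Conclusion

The complete Fourier basis of any dynamic graph can be kept accurate in subquadratic worst-case time per event. Positional encodings, eigenvectors and band perturbations of stored signals can all be read from the current graph in subquadratic time. The results are asymptotic, and we have not evaluated an implementation. The optimal exponents remain open.

## Appendix A: Proof of Theorem 1

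**Initialization and drift.** Start from $K=0$, $D=I$ and $Y=0$, with $X_0=I$, $P=0$ and $\Lambda_0=\gamma\operatorname{diag}(1,\dots,N)$. Preprocessing loads the initial graph through $O(N^2)$ events.

While the drifts are at most $1/2$, each elementary update or snapshot adds at most $\Gamma^c\gamma$ to them, for an absolute constant $c$. This follows from Proposition 1 and (7). There are $O(T+N^2)$ such steps. By induction, the drifts are always $O^*(\gamma)$, and they stay below $1/2$ when $c_0$ is large.

**Accuracy.** Put $V=D^{1/2}X$. By (1),
$$V^\top V=I+O^*(\gamma),\qquad V^\top LV=X^\top KX=\Lambda+O^*(\gamma).$$
The matrix $U=V(V^\top V)^{-1/2}$ is exactly orthogonal and equals $V+O^*(\gamma)$. Hence $L=U\Lambda U^\top+O^*(\gamma)$.

Spectrum returns $\Lambda$. Up to $O^*(\gamma)$, the other answers are:

- $D_{vv}^{1/2}X^\top e_v$ for Eigenmap$(v)$;
- the vector $c$ in (2) for Transform$(s)$;
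- $D^{1/2}Xe_j$ for Mode$(j)$;
- $D^{1/2}(Xc_{\le j}-Xc_{\le i-1})$ for Band$(s,i,j)$.

For large $c_0$, all errors are at most $\varepsilon$.

**Running time.** Updates and queries cost $\tilde O(kN)$ by Propositions 1 and 4. Averaged over $k$ updates, a snapshot costs $\tilde O(N^2k^{\omega-3}+kN)$. The tables (8), needed only in part (b), add $\tilde O(N^3k^{\omega-4})$. Choose
$$k=\Theta\big(N^{1/(4-\omega)}\big)\ \text{ for (a)},\qquad k=\Theta\big(N^{2/(5-\omega)}\big)\ \text{ for (b)},$$
with $k$ divisible by 4. This gives the stated space bounds and the stated time bounds on average.

**Worst case.** Run two copies whose snapshots are $k/2$ updates apart. A copy spreads the construction of each snapshot and its tables over the next $k/4$ updates, which it queues. During the following $k/4$ updates it processes two updates per arrival. It is then current for the remaining $k/2$ updates of its cycle.

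At least one copy is therefore always current, and all queries between two events go to the same current copy. Each update now costs a constant multiple of the averaged bound.

**General symmetric matrices.** Take $D=I$ and let $K$ be the given matrix. A diagonal change is one elementary update. An off-diagonal change is two, since
$$e_ue_v^\top+e_ve_u^\top=\tfrac12(e_u+e_v)(e_u+e_v)^\top-\tfrac12(e_u-e_v)(e_u-e_v)^\top .\qquad∎$$

## Appendix B: Proofs of the Lemmas

### B.1 Proof of Lemma 1

We use the following form of [19, Theorem 5.1]. Suppose $g$ is analytic in the strip $|\operatorname{Im}s|<a$, tends uniformly to zero at both ends, and has $L^1$ norm at most $M$ on every horizontal line in the strip. Then
$$\Big|h\sum_{\ell\in\mathbb Z}g(\ell h)-\int_{\mathbb R}g\Big|\le\frac{2M}{e^{2\pi a/h}-1}.$$
For $x\ge\delta$, take $g(s)=e^{s-xe^s}$, whose integral is $1/x$. The hypotheses hold with $a=\pi/3$ and $M=2/\delta$. A step with $1/h=O(b)$ makes the error at most $\delta/2$.

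On the real line, $g(s)\le\min\{e^s,\,2\delta^{-2}e^{-s}\}$. So restricting the sum to $|\ell h|\le O(b)$ loses at most another $\delta/2$. Set $t_\ell=e^{\ell h}$ and $w_\ell=ht_\ell$. ∎

### B.2 Proof of Lemma 2

**Cauchy sums.** Let $x_i,y_j,a_j$ be $O(N)$ numbers of size at most $\Gamma^{O(1)}$, with $|x_i-y_j|\ge\Gamma^{-O(1)}$. We first show that all sums
$$\sum_j\frac{a_j}{(x_i-y_j)^p},\qquad p\in\{1,2\},\tag{10}$$
can be evaluated to working accuracy in time $\tilde O(N)$.

Replace $1/|x|$ by the sum in Lemma 1, and $1/x^2$ by its square. For each resulting exponent $t$, sweep through the sorted points from left to right while maintaining $\sum_{y_j<x}a_je^{-t(x-y_j)}$. Each step multiplies by a number in $[0,1]$ and possibly adds one $a_j$, so rounding errors at most add. A second sweep handles $y_j>x$.

**Separation.** Absorb $\sqrt{|\sigma|}$ into $z$. After negating the matrix and reversing the order if necessary, we may assume $\sigma=1$. Perturb the entries $\lambda_i$ of $\Lambda$ and the entries of $z$ so that they are multiples of $\eta$, with $\lambda_{i+1}-\lambda_i\ge\eta$ and $|z_i|\ge\eta$. This changes $\Lambda+zz^\top$ by $O^*(\eta)$.

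The eigenvalues $\mu_j$ of the perturbed matrix are the zeros of
$$\phi(x)=1+\sum_i\frac{z_i^2}{\lambda_i-x}.$$
There is one in each interval $(\lambda_j,\lambda_{j+1})$, where $\lambda_{N+1}=\lambda_N+\|z\|^2+1$. If $|\mu_j-\lambda_i|\le\eta/2$, the equation $\phi(\mu_j)=0$ gives
$$\frac{z_i^2}{|\lambda_i-\mu_j|}\le1+\frac{2\|z\|^2}{\eta}.$$
Consequently $|\lambda_i-\mu_j|\ge\delta:=\eta^3/(2+2\|z\|^2)$ for all $i,j$.

**Eigenvalues.** Bisect all intervals $[\lambda_j+\delta,\lambda_{j+1}-\delta]$ simultaneously. Each round is one evaluation of (10). On these intervals,
$$\phi'(x)=\sum_i\frac{z_i^2}{(\lambda_i-x)^2}\ge\Gamma^{-O(1)}.$$
So whenever a computed value is too small to determine its sign, that midpoint is already accurate and its search can stop. After $O(b)$ rounds, every $\mu_j$ is known to working accuracy. These approximations form $\Lambda'$.

**Eigenvectors.** Let $Q$ be the exact orthogonal eigenvector matrix of the perturbed problem:
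$$Q_{ij}=\frac{z_i}{(\lambda_i-\mu_j)\sqrt{\phi'(\mu_j)}}.$$
Every denominator has absolute value at least $\Gamma^{-O(1)}$. Hence $O(b)$ bits of each $\mu_j$ determine $Q$ to working accuracy. The numbers $\phi'(\mu_j)$ are sums (10) with $p=2$. A product with $Q$ or $Q^\top$ consists of two diagonal scalings and one evaluation of (10) with $p=1$. ∎
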